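# Time-Uniform and Order-Optimal Koopman Bilinearization of Hydronic Heating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buildings with hydronic heat emitters admit an exact but infinite-dimensional bilinear model, whose inputs are the rates of change of the supply temperature and of the logarithmic flows. The known trajectory bound for its truncation grows exponentially in time and does not vanish as the truncation order $P$ increases. We show that rescaling the initial lifted state by explicit weights, without changing any system matrix, makes the error decay geometrically in $P$, uniformly in time and in the inputs. This requires only bounded temperatures and disturbances, and flows bounded above and away from zero. We also prove a matching lower bound for all bilinear models with the same inputs and a linear read-out, provided that the operating ranges have nonempty interior and the input rates are unrestricted. For horizons $T\ge T_0>0$, including $T=\infty$, the $P$th root of the best worst-case error at the same dimension is of order $1/\log(2+P/T)$. Without weights, the worst-case error over all times diverges once the number of transfer units can exceed a threshold, which we characterize exactly. For model predictive control, the weights give a suboptimality bound per prediction step that is independent of the horizon.

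## I. INTRODUCTION

Radiators that share a pump compete for water, and the heat that each one delivers saturates as its flow increases [2]. A controller that distributes flow among the zones of a building has to account for both effects. Model predictive control (MPC) can do so, but it needs a prediction model that is small and stays accurate for every input the optimizer may try.

Koopman theory seeks such models in bilinear form. An exact one requires a space of observables invariant under the drift and input generators [3]. This space can be finite-dimensional only if the generators span a finite-dimensional Lie algebra [4]. For hydronic heating, Chanfreut, Shakhesi, Lazar, and Heemels [1] construct an infinite invariant dictionary and truncate it at an order $P$. They prove that the residual of each fixed observable vanishes as $P\to\infty$, and they bound the trajectory error on finite horizons. That trajectory bound grows exponentially with time and does not tend to zero with $P$ (see Remark 1). It therefore leaves open whether the predictions converge, whether they do so uniformly in time, and whether another dictionary would be more efficient.

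The closest general results concern Carleman linearization. Finite-time bounds are given in [5], and all-time bounds near a stable equilibrium in [6]. For unforced quadratic systems, Das et al. [7] identify the truncated solution with a Taylor polynomial in the initial amplitude and derive all-time certificates. Zhu et al. [8] treat long-time divergence in autonomous examples by conformal mapping, which leads to time-dependent weights on the eigenmodes. We use the Taylor-polynomial viewpoint of [7] and, as in [8], the classical idea of summing a series after a change of variable [9]. Here the expansion parameter scales the flow, and the weights depend on neither time, state, nor input, so the model remains time-invariant and bilinear. Our lower bound starts from the dimension count familiar from realization theory [10] and $n$-widths [11].

We keep the plant and inputs of [1], with the bounded operating ranges and unrestricted rates of Assumption 1. The contributions are the following.

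1. We give weights for the initial lifted state under which the temperature and heat-output errors are at most $C\rho^P$ for all times. Both $C$ and $\rho<1$ are explicit, and no smallness condition is needed.
2. We determine, up to a constant factor in its $P$th root, the least worst-case error of any bilinear model with these inputs and a linear read-out. For $n_z$ zones and accuracy $\varepsilon\to0$, the least dimension is $(3n_z+o(1))\log(1/\varepsilon)/\log\log\log(1/\varepsilon)$ on a fixed horizon, and $\Theta(\log(1/\varepsilon))$ on the infinite horizon.
3. We find the exact exponential rate of the all-time error of the unweighted truncation, which separates convergence from divergence.

Section II describes the plant, and Section III develops the reweighted embedding and its optimality. Section IV draws consequences for MPC, Section V gives an example, and Section VI concludes. The longer proofs are in the Appendix.

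## II. MODELING

### A. Thermal model

Let $x_i$ be the temperature of zone $i\in\{1,\dots,n_z\}$, $m_i$ the mass flow through its emitter, and $u_T$ the common supply temperature. The number of transfer units (NTU) of the emitter is $\nu_i=c_i/m_i$, where $c_i$ is its conductance $K_i$ divided by the specific heat of water. The prediction model of [1] reads

$$\dot x_i=-\alpha_ix_i+\beta_i\,g(\nu_i)(u_T-x_i)+w_i, \tag{1}$$

where $\alpha_i,\beta_i>0$ and

$$g(y)=\frac{1-e^{-y}}{y}=\int_0^1e^{-\tau y}\,d\tau=\sum_{n\ge0}g_ny^n,\qquad g_n=\frac{(-1)^n}{(n+1)!}. \tag{2}$$

The heat output is $Q_i=K_i\,g(\nu_i)(u_T-x_i)$. The known signal $w_i$ collects weather, internal gains, and wall temperatures. We write $\lambda_i(y)=\alpha_i+\beta_ig(y)$.

### B. Hydraulic model

The flows that the valves can realize satisfy [1]

$$m_{\min,i}\le m_i\le m_{\max,i},\qquad \kappa_im_i^2+\kappa_{\rm p}\Big(\sum_jm_j\Big)^2\le p_{\max} \tag{3}$$

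for all $i$, with positive constants. Except in Section IV-B, we need only the properties of the flow set $\mathcal M$ listed in Assumption 1.

### C. State-space representation

As in [1], the state is $\xi=(x,m,u_T)$, and the control input $\tilde u$ consists of

$$\tilde u_T=\dot u_T,\qquad \tilde u_{\mu,i}=\tfrac{d}{dt}\log m_i. \tag{4}$$

**Assumption 1.** *A trajectory is admissible if and only if $\tilde u$ and $w$ are piecewise continuous, $x_i(0)\in\mathcal X_i$, and $u_T(t)\in\mathcal U$, $w_i(t)\in\mathcal W_i$, $m(t)\in\mathcal M$ for all $t\ge0$. Here $\mathcal X_i,\mathcal U,\mathcal W_i$ are compact intervals of positive length, and $\mathcal M\subset(0,\infty)^{n_z}$ is compact with nonempty interior.*

As in the lifted MPC problem of [1], there is no bound on $\tilde u$. Let $\bar\nu_i=\max_{m\in\mathcal M}c_i/m_i$. Fix an interval $\mathcal I$, of length $\Delta$ and midpoint $x_{\rm c}$, that contains $\mathcal U$ and all $\mathcal X_i$ and $\mathcal W_i/\alpha_i$.

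## III. REWEIGHTED KOOPMAN-BILINEAR EMBEDDING

With $v=(\tilde u,w)$, a *bilinear model of dimension $N$* is a system

$$\dot z=Az+Bv+E(z\otimes v),\qquad z(0)=\psi(\xi(0))\in\mathbb R^N,\qquad \hat x=Hz. \tag{5}$$

The matrices and the lifting $\psi$ are arbitrary, so models learned from data are included. The *worst-case error on horizon* $T\in(0,\infty]$ is the supremum of $|x_i(t)-\hat x_i(t)|$ over all zones, admissible trajectories, and times $t\le T$. Let $\mathcal E_N(T)$ be its infimum over all models of dimension at most $N$.

We drop the zone index when treating a single zone. The $k$th Taylor coefficient of $f$ at zero is written $[s^k]f$ or $f_k$.

### A. Dictionary and truncated system

The dictionary of [1] consists of the blocks

$$\Omega_p=(\phi_p,\theta_p,\chi_p)=m^{1-p}(1,\;x,\;u_T-x),\qquad p\ge0.$$

Its truncation of order $P\ge1$ is the following system, for $0\le p\le P$:

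$$\begin{aligned}
\dot\phi_p&=(1-p)\tilde u_\mu\phi_p,\\
\dot\theta_p&=(1-p)\tilde u_\mu\theta_p+F_p,\\
\dot\chi_p&=(1-p)\tilde u_\mu\chi_p+\tilde u_T\phi_p-F_p,\\
F_p&=-\alpha\theta_p+w\phi_p+\beta\sum_{n=0}^{P-p}g_nc^n\chi_{p+n}.
\end{aligned} \tag{6}$$

The predictions are $\hat x=\theta_1$ and $\hat Q=K\sum_{n<P}g_nc^n\chi_{n+1}$. Stacking the zones gives a model (5) of dimension

$$N_P=3n_z(P+1).$$

We leave (6) unchanged and initialize it by

$$\Omega_p(0)=\omega_{p-1}\,m(0)^{1-p}\big(1,\;x(0),\;u_T(0)-x(0)\big),\qquad 1\le p\le P, \tag{7}$$

with constant weights $\omega_0,\dots,\omega_{P-1}$. The block $\Omega_0$ does not drive the others and is not weighted. In [1], all weights equal one.

To see what the weights do, let $X(t,s)$, for $s\in\mathbb C$, solve

$$\dot X=-\alpha X+\beta g(s\nu)(u_T-X)+w,\qquad X(0,s)=x(0). \tag{8}$$

This equation is linear in $X$, so $X$ is entire in $s$. Moreover, $X(t,1)=x(t)$.

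**Lemma 1 (Representation).** *Let $\Lambda f=\sum_{k<P}\omega_k[s^k]f$. The solution of (6)–(7) satisfies*

$$\Omega_p(t)=\Lambda\big[(s/m)^{p-1}(1,\;X,\;u_T-X)\big],\qquad1\le p\le P. \tag{9}$$

*In particular, $\hat x=\Lambda X$ and $\hat Q=K\Lambda[g(s\nu)(u_T-X)]$.*

*Proof.* For every $p\ge1$, denote the bracket in (9) by $(\phi_p^s,\theta_p^s,\chi_p^s)$. Since $\nu=c/m$,

$$g(s\nu)\chi_p^s=\sum_{n\ge0}g_nc^n\chi^s_{p+n}.$$

By the product rule, these functions satisfy (6) with the sum in $F_p$ extended to infinity. The coefficients of that system do not depend on $s$. By Cauchy's formula, $\Lambda$ commutes with the time derivative and with the locally uniformly convergent sum. It annihilates $\chi_p^s$ for $p>P$, because that function is divisible by $s^P$. Hence the right-hand side of (9) solves (6)–(7), and uniqueness gives the claim. ∎

### B. Choice of weights

The weights should recover $X(t,1)$ from $P$ Taylor coefficients. The next lemma identifies a region of complex NTU values, containing the whole positive axis, in which (8) remains stable.

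**Lemma 2 (Stability sector).** *On $\Sigma=\{y:|\operatorname{Im}y|<\operatorname{Re}y+2\}$, we have $\operatorname{Re}g(y)\ge0$ and $|g(y)|\le3.2$.*

*Proof.* Write $y=a+\mathrm ib$, with $b\ge0$ by symmetry. The integral in (2) gives $|g(y)|\le g(-2)<3.2$. It also gives $\operatorname{Re}g(y)\ge0$ if $b\le\pi/2$. For $b>\pi/2$, use

$$e^a|y|^2\operatorname{Re}g(y)=a(e^a-\cos b)+b\sin b.$$

- If $a<0$, then $b<2$ and $|a|<0.43$. The first term exceeds $-0.86$, and the second exceeds $1.35$.
- If $a\ge0$ and $b\le\pi$, both terms are nonnegative.
- If $b>\pi$, then $a>1.1$, so $\sqrt{e^{2a}-1}>2.82>1+2/a>b/a$. Thus $ae^a>|y|\ge a\cos b-b\sin b$. ∎

Define

$$\Gamma(\zeta)=\frac2{\bar\nu}\left(\sqrt{\frac{1+\zeta}{1-\zeta}}-1\right),\qquad \rho=\frac{(\bar\nu+2)^2-4}{(\bar\nu+2)^2+4}\in(0,1). \tag{10}$$

The function $\Gamma$ maps the unit disc onto $\Sigma/\bar\nu$, with $\Gamma(0)=0$ and $\Gamma(\rho)=1$. For an integer $0\le J\le P$, set

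$$\omega_k=\begin{cases}1,&0\le k<J,\\[2pt] \displaystyle\sum_{j=0}^{P-J-1}\rho^j\,[\zeta^j]\,\Gamma(\zeta)^{k-J},&J\le k<P.\end{cases} \tag{11}$$

The choice $J=P$ is the model of [1], and $J=0$ is the fully reweighted model. In all cases $\omega_0=1$. The square root in (10) equals $(1+\zeta)(1-\zeta^2)^{-1/2}$, so $\Gamma$ has nonnegative Taylor coefficients. Since $\Gamma(\rho)=1$, it follows that $0\le\omega_k\le1$.

### C. Trajectory error bounds

**Proposition 1 (Trajectory bounds).** *Consider (6)–(7) with weights (11) along any admissible trajectory, and let $D=\frac\Delta2(1+3.2\beta/\alpha)$.*

*(a) For all $t\ge0$,*

$$|x(t)-\hat x(t)|\le\frac{D\,(J+1)\,\bar\nu^J\rho^{P-J}}{\sqrt{1-\rho^2}}, \tag{12}$$

*and $|Q(t)-\hat Q(t)|$ is at most $6.4K$ times this bound. For $J=0$, the bound is $D\rho^P/\sqrt{1-\rho^2}$.*

*(b) If $r=\log(1+J/(\beta T))>\bar\nu$, then for all $t\le T$,*

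$$|x(t)-\hat x(t)|\le\frac{\Delta\,r}{r-\bar\nu}\left(\frac{\bar\nu\,e^{1/r}}{r}\right)^{J}. \tag{13}$$

*Proof.* Let $Y=X-x_{\rm c}$. Since $\omega_0=1$, Lemma 1 gives $x-\hat x=Y(t,1)-\Lambda Y$. Moreover,

$$\dot Y=-\lambda(s\nu)Y+\beta g(s\nu)(u_T-x_{\rm c})+(w-\alpha x_{\rm c}), \tag{14}$$

where $|Y(0,s)|$, $|u_T-x_{\rm c}|$, and $|w/\alpha-x_{\rm c}|$ are at most $\Delta/2$.

(a) The sector $\Sigma$ is convex and contains zero. Thus $s\in\Sigma/\bar\nu$ implies $s\nu(t)\in\Sigma$ for all $t$. For such $s$, Lemma 2 and variation of constants give

$$|Y(t,s)|\le e^{-\alpha t}\Delta/2+(1-e^{-\alpha t})D\le D.$$

Fix $t$, and put $f=Y(t,\cdot)$ and $\tilde f(s)=s^{-J}\big(f(s)-\sum_{k<J}f_ks^k\big)$. As $\Sigma$ contains the closed unit disc, Cauchy's estimate gives $|f_k|\le D\bar\nu^k$. Therefore $|\tilde f|\le D(J+1)\bar\nu^J$ at the points of $\Sigma/\bar\nu$ with $|s|\ge1/\bar\nu$. By the maximum principle, this bound holds on all of $\Sigma/\bar\nu$.

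Write $\tilde f(\Gamma(\zeta))=\sum_jb_j\zeta^j$. From $\Gamma(\rho)=1$ and (11),

$$f(1)=\sum_{k<J}f_k+\sum_{j\ge0}b_j\rho^j,\qquad \Lambda f=\sum_{k<J}f_k+\sum_{j<P-J}b_j\rho^j.$$

Parseval's identity gives $(\sum_j|b_j|^2)^{1/2}\le D(J+1)\bar\nu^J$. The Cauchy–Schwarz inequality, applied to $\sum_{j\ge P-J}b_j\rho^j$, now yields (12). For the heat output, use the same argument with $f=g(s\nu)(u_T-X)$, which is bounded on $\Sigma/\bar\nu$ by $3.2(D+\Delta/2)\le6.4D$.

(b) For $|s|\le r/\bar\nu$, we have $|g(s\nu)|\le\Phi:=(e^r-1)/r$. By (14),

$$|Y|\le\frac\Delta2\Big(e^{(\beta\Phi-\alpha)t}+(\alpha+\beta\Phi)\int_0^te^{(\beta\Phi-\alpha)\tau}d\tau\Big)\le\Delta e^{\beta\Phi T}=\Delta e^{J/r}.$$

Hence $|Y_k|\le\Delta e^{J/r}(\bar\nu/r)^k$. The weights lie in $[0,1]$ and equal one for $k<J$, so the error is at most $\sum_{k\ge J}|Y_k|$. Summing gives (13). ∎

**Remark 1.** The bound in [1, Prop. 3] is proportional to $\bar\tau(e^{Lt}-1)$, where $L>0$ is independent of $P$ and $\bar\tau$ is the supremum of the rescaled residuals of all retained blocks. For the block $p=P$, this residual equals $|u_T-x|\,m\,(e^{-\nu}-1+\nu)$, whatever the value of $P$. That bound therefore does not imply convergence, even at a fixed time.

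### D. Optimal accuracy

Our main result shows that no other dictionary, and no other choice of matrices, improves on the order of these rates. Let $\bar\rho=\max_i\rho_i<1$, fix a unit of time, and read $P/\infty$ as zero.

**Theorem 1 (Optimal accuracy).** *Let Assumption 1 hold, and fix $T_0>0$. There are constants $C_1,C_2,\gamma>0$ and $\vartheta\in(0,1)$, depending only on the plant, the sets in Assumption 1, and $T_0$, such that the following holds for all $P\ge1$ and $T\in[T_0,\infty]$, with $\ell=\log(2+P/T)$.*

*(a) The least worst-case error among all models (5) satisfies*

$$\left(\frac{C_1}{\ell}\right)^{P}\le\mathcal E_{N_P}(T)\le C_2\left(\min\Big\{\bar\rho,\frac{C_2}{\ell}\Big\}\right)^{P}. \tag{15}$$

*The upper bound is achieved by (6)–(7) with weights (11) and either $J=0$ or $J=P$.*

*(b) The model with $J=\lfloor\vartheta P\rfloor$, which does not depend on $T$, has worst-case error at most $C_2(1+\ell)^{-\gamma P}$.*

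The proof is in Appendices A and B. Part (b) says that a single model attains the optimal order of the exponent on all horizons at once.

**Corollary 1 (Least dimension).** *Under Assumption 1, let $N(\varepsilon,T)=\min\{N:\mathcal E_N(T)\le\varepsilon\}$. As $\varepsilon\to0$,*

$$N(\varepsilon,T)=(3n_z+o(1))\frac{\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)}\quad\text{for each fixed }T<\infty,$$

*and $N(\varepsilon,\infty)=\Theta(\log(1/\varepsilon))$.*

*Proof.* By (15), $-\log\mathcal E_{N_P}(T)$ equals $P\log\log P+O(P)$ for fixed finite $T$, and is $\Theta(P)$ for $T=\infty$. These relations can be inverted because $\mathcal E_N(T)$ is nonincreasing in $N$ and $N_{P+1}/N_P\to1$. ∎

**Remark 2.** The lower bound uses only that, for a given input signal, $\hat x(t)$ is affine in $z(0)$. It thus also covers matrices that depend nonlinearly on the inputs or on time. Its proof uses fast changes of flow, and we do not claim it under a prescribed bound on $\tilde u$.

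### E. Convergence threshold without weights

On a fixed horizon, the unweighted truncation attains the leading term in Corollary 1. Over all times, it can fail. Define

$$R^\star=\min\{|y|:\operatorname{Re}\lambda(y)\le0\}.$$

This number is positive because $\lambda(0)>0$. It is finite because the real part of a nonconstant entire function is unbounded below.

**Proposition 2 (Exact rate without weights).** *Under Assumption 1, let $e_P$ be the worst-case error in a given zone for $J=P$ and $T=\infty$. Then*

$$\lim_{P\to\infty}e_P^{1/P}=\bar\nu/R^\star.$$

*In particular, $e_P\to0$ if $\bar\nu<R^\star$, and $e_P$ grows exponentially if $\bar\nu>R^\star$.*

The proof is in Appendix C.

### F. Wall temperatures as states

The embedding in [1] treats wall temperatures as exogenous. Time-uniform convergence also holds without this simplification, at the price of a larger dictionary. Let $\mathbf x\in\mathbb R^{n_z+n_w}$ collect the zone and wall temperatures, with

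$$\mathbf C\dot{\mathbf x}=-\mathbf G\mathbf x+\sum_{i=1}^{n_z}K_i\,g(\nu_i)(u_T-x_i)\,\mathbf e_i+\mathbf d. \tag{16}$$

Here $\mathbf e_i$ is the $i$th unit vector, and $\mathbf d$ collects the exogenous heat flows.

**Proposition 3 (Coupled model).** *Let $\mathbf C$ be positive diagonal and $\mathbf G$ symmetric positive definite. Let $\mathbf x(0)$ and the piecewise continuous signal $\mathbf d$ take values in fixed bounded sets, and let $m,u_T$ be admissible. For each $P\ge1$, there is a bilinear model with inputs $(\tilde u,\mathbf d)$ and dimension $(n_z+n_w+2)\binom{P-1+n_z}{n_z}$ that predicts $\mathbf x(t)$ within $C\bar\rho^P$ for all $t\ge0$, with $C$ independent of $P$.*

*Proof.* Use the observables $\nu^k(1,\mathbf x,u_T)$, where $\nu^k=\prod_i\nu_i^{k_i}$ and $k\in\mathbb N_0^{n_z}$. By (2) and (4), they satisfy an infinite bilinear system. Delete those with $|k|\ge P$. Multiply the initial values of the others by $\omega_{|k|}$, computed with $J=0$ and $\bar\nu=\max_i\bar\nu_i$.

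Let $\mathbf X(t,s)$ solve (16) with every $\nu_i$ replaced by $s\nu_i$. The functions $s^{|k|}\nu^k(1,\mathbf X,u_T)$ satisfy the same infinite system, and $\Lambda$ annihilates those with $|k|\ge P$. As in Lemma 1, the prediction is therefore $\Lambda\mathbf X$. For $s\in\Sigma/\bar\nu$, Lemma 2 gives

$$\tfrac12\tfrac d{dt}\,\mathbf X^*\mathbf C\mathbf X\le-\mathbf X^*\mathbf G\mathbf X+C\|\mathbf X\|.$$

Thus $\mathbf X$ is bounded there, uniformly in time and in the inputs. The Parseval argument of Proposition 1(a) then applies to each component. ∎

## IV. CONTROLLER DESIGN

### A. MPC problem

The weights change only the initial condition of the MPC problem in [1]. The identities $\phi_{i,0}=m_i$ and $\theta_{i,1}+\chi_{i,1}=u_T$ remain exact, so the flow and supply-temperature constraints are unaffected. Formula (9) involves $m$ and $u_T$ but not their rates. Hence Proposition 1 extends to step changes, understood as limits of ramps, as used in the exact discretization of [1].

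For sampling time $t_{\rm s}$ and prediction horizon $N_{\rm p}$, consider the cost per step

$$V=\frac1{N_{\rm p}}\sum_{k=1}^{N_{\rm p}}\sum_{i=1}^{n_z}\Big(a_{i,k}\operatorname{dist}\big(x_i(kt_{\rm s}),\mathcal C_{i,k}\big)^2+a_QQ_i(kt_{\rm s})\Big).$$

We assume that the cost weights are uniformly bounded and that each comfort interval $\mathcal C_{i,k}$ meets $\mathcal I$. Let $\hat V$ be the same cost evaluated on the exact solution of (6)–(7) with $J=0$.

**Corollary 2 (Open-loop suboptimality).** *Fix the initial state, the disturbance, and any set of admissible input plans. Every global minimizer of $\hat V$ over this set satisfies $V\le\inf V+C\bar\rho^P$, with $C$ independent of $N_{\rm p}$ and $P$.*

*Proof.* By Proposition 1(a) and its proof, $x_i$ and $\hat x_i$ stay in a bounded set independent of $t$ and $P$. The stage costs are uniformly Lipschitz there, so $|V-\hat V|\le C'\bar\rho^P$ for every plan. Apply this once to the minimizer and once to any competitor. ∎

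### B. Role of the input parameterization

Theorem 1 concerns the inputs (4), with which flows and predicted heat outputs are linear in the lifted state. If that linearity is given up, an elementary substitution removes truncation altogether. The resulting product of an input and a temperature difference is a standard structure in building control [12].

**Proposition 4 (Exact model with other inputs).** *With inputs $q_i=g(c_i/m_i)$ and $\tilde u_T$, plant (1) is the bilinear system of dimension $n_z+1$*

$$\dot x_i=-\alpha_ix_i+\beta_iq_i(u_T-x_i)+w_i,\qquad\dot u_T=\tilde u_T.$$

*The map $m\mapsto q$ is injective and sends the set (3) onto a convex set.*

*Proof.* The dynamics follow by substitution. Further,

$$\frac{dq}{dm}=\frac{1-(1+\nu)e^{-\nu}}c>0,\qquad\frac{d^2q}{dm^2}=-\frac{\nu^2e^{-\nu}}{cm}<0.$$

Thus each $m_i$ is a positive, increasing, convex function of $q_i$. The box in (3) maps to a box, and both $m_i^2$ and $(\sum_jm_j)^2$ are convex in $q$. ∎

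## V. WORKED EXAMPLE

Consider an emitter whose NTU is one at design flow. Suppose it can be throttled to 20% of that flow, the limit used in the case study of [1]. Then $\bar\nu=5$. Since

$$\operatorname{Re}g(-4+3\mathrm i)=\frac{-4+e^4(4\cos3+3\sin3)}{25}=-7.88\ldots,$$

we have $R^\star<5$ whenever $\alpha\le7\beta$. For such a zone, Proposition 2 shows that the all-time worst-case error of the unweighted truncation grows exponentially with $P$.

With the same matrices and $J=0$, we have $\rho=45/53$, and (12) becomes

$$\sup_{t\ge0}|x(t)-\hat x(t)|\le\frac{53}{28}\,D\left(\frac{45}{53}\right)^P.$$

For $P=4$, the weights are approximately $(1,\,0.606,\,0.213,\,0.039)$. These figures are evaluations of the formulas above rather than simulations. They do not imply that reweighting is more accurate at low orders or on short horizons.

## VI. CONCLUSION AND FUTURE WORK

Under bounded operating conditions, rescaling the initial lifted state makes the truncated bilinear model of a hydronic heating system converge geometrically, uniformly in time. For the rate inputs (4) without rate limits, matching bounds describe how the best accuracy depends on dimension and horizon. They include the leading constant of the least dimension on fixed horizons. The corresponding constant on the infinite horizon, lower bounds under rate limits, and closed-loop guarantees remain open.

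## APPENDIX

Below, $C$ denotes positive constants that may change between occurrences. They never depend on $n$, $L$, $P$, or $T$.

### A. A lower bound for exponential sums

**Lemma 3.** *Fix $\alpha,\beta,\nu_0>0$ and $h\in(0,1]$. There are $C,L_0\ge1$ with the following property. Let $n$ be an integer, let $L_0\le L\le n$, and put $\nu_j=\nu_0(1+hj/n)$ and $S=ne^{-L}$. For every $d\in\mathbb R^{n+1}$, the function*

$$G(t,\eta)=\sum_{j=0}^nd_j\,e^{-t\lambda(\eta\nu_j)}$$

*satisfies $G^*:=\max\{|G(t,\eta)|:0\le t\le S,\ 1\le\eta\le1+h\}\ge(CL)^{-n}\|d\|_1$.*

*Proof.* We first record an interpolation estimate. Take $k+1$ equispaced nodes in a fixed interval $[a,b]\subset[0,\infty)$, endpoints included. The absolute values of the coefficients of the $j$th Lagrange polynomial sum to at most

$$\Big(\frac{1+b}{b-a}\Big)^k\frac{k^k}{j!\,(k-j)!}.$$

Since $(2k)^k/k!\le(2e)^k$, the sum of these bounds over $j$ is at most $C^k$. Consequently, every polynomial $f$ of degree at most $k$ satisfies

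$$\sum_j|f_j|\le C^k\max_{[a,b]}|f|. \tag{17}$$

Now assume $\|d\|_1=1$ and $L\ge\max\{1,8\nu_0\}$. Expand

$$G(t,\eta)=\sum_{k\ge0}M_kA_k(t)\eta^k,\qquad M_k=\sum_jd_j\nu_j^k,\qquad A_k(t)=[y^k]e^{-t\lambda(y)}.$$

*Step 1: Bound the coefficients from above.* For $0\le t\le S$ and complex $\eta$ with $|\eta|\le L/(2\nu_0)$, we have $|g(\eta\nu_j)|\le e^L$, and hence $|G|\le e^{\beta n}$. By Cauchy's estimate, the terms with $k>2n$ contribute at most $e^{\beta n}(4\nu_0/L)^{2n}$ when $|\eta|\le2$. Applying (17) on $[1,1+h]$ to the remaining polynomial gives

$$|M_kA_k(t)|\le C^n\big(G^*+L^{-2n}\big),\qquad k\le2n,\quad0\le t\le S. \tag{18}$$

*Step 2: Find a large moment.* If $l_j$ are the Lagrange polynomials of the nodes $\nu_j$, then $d_j=\sum_{k\le n}M_k\,[y^k]l_j$. Summing over $j$ gives $1\le C^n\max_{k\le n}|M_k|$. Fix $k\le n$ with $|M_k|\ge C^{-n}$.

*Step 3: Bound $A_k$ from below.* Write $A_k(t)=e^{-(\alpha+\beta)t}\pi_k(t)$, where

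$$\pi_k(t)=[y^k]\exp\big(-\beta t(g(y)-1)\big)$$

is a polynomial of degree at most $k$. At negative times all its terms have the same sign, so

$$|\pi_k(-S)|=[y^k]\prod_{j\ge1}\exp\Big(\frac{\beta S\,y^j}{(j+1)!}\Big).$$

Let $r=\lceil L\rceil$, and write $k=qr+r'$ with $0\le r'<r$. Keep only the term with $q$ factors $y^r$ and, if $r'>0$, one factor $y^{r'}$. Its number of factors $q'$ satisfies $q'\le n$ and $Lq'\le n+L\le2n$. Using $q!\le n^q$ and $(j+1)!\le(r+1)^j$ for $j\le r$, we obtain

$$|\pi_k(-S)|\ge(\beta e^{-L})^{q'}(r+1)^{-k}\ge\min\{1,\beta\}^n\,e^{-2n}(3L)^{-n}.$$

Applying (17) to $\tau\mapsto\pi_k(S\tau)$ on $[0,1]$ gives $|\pi_k(-S)|\le C^n\max_{[0,S]}|\pi_k|$. As $S\le n$, it follows that $\max_{[0,S]}|A_k|\ge(CL)^{-n}$.

*Step 4: Combine the estimates.* Steps 2 and 3, together with (18), give $G^*\ge(CL)^{-n}-L^{-2n}$. For $L\ge2C$, this is at least $\frac12(CL)^{-n}\ge(2CL)^{-n}$. ∎

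### B. Proof of Theorem 1

**Upper bounds.** Choose $\vartheta\in(0,1)$ so small that

$$\rho':=\max_i\,(2\max\{1,\bar\nu_i\})^{\vartheta}\rho_i^{1-\vartheta}<1.$$

By (12) and $J+1\le2^J$, the error on every horizon is at most $C\bar\rho^P$ for $J=0$, and at most $C(\rho')^P$ for $J=\lfloor\vartheta P\rfloor$.

Since $T\ge T_0$, a large $\ell$ forces a large $P$, and then $\lfloor\vartheta P\rfloor\ge\vartheta P/2$. Whenever $J\ge\vartheta P/2$, we have $r_i=\log(1+J/(\beta_iT))\ge\ell-C$. Hence there is a constant $\ell_0\ge2$ such that, for $\ell\ge\ell_0$ and $J\in\{P,\lfloor\vartheta P\rfloor\}$,

$$J\ge\vartheta P/2,\qquad r_i\ge\max\{\ell/2,\,2\bar\nu_i\},\qquad2e\bar\nu_i\le\sqrt\ell.$$

In this range, (13) bounds the error in zone $i$ by $2\Delta(2e\bar\nu_i/\ell)^J$.

The choices $J=0$ and $J=P$ now give the upper bound in (15) for $\ell\ge\ell_0$. For $\ell<\ell_0$, take $C_2\ge\ell_0$, so that the minimum in (15) equals $\bar\rho$.

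For $J=\lfloor\vartheta P\rfloor$, the error is at most $2\Delta\ell^{-\vartheta P/4}$ if $\ell\ge\ell_0$, and at most $C(\rho')^P$ otherwise. Part (b) follows for any $\gamma\in(0,\vartheta/8]$ with $\rho'\le(1+\ell_0)^{-\gamma}$.

**Lower bound.** Consider any model (5) of dimension at most $N_P$ with worst-case error $\varepsilon$ on horizon $T$.

*Step 1: Choose initial states.* Let $\nu_{i,0}$ be the NTU values at an interior point of $\mathcal M$. Choose $h\in(0,1]$ so that every flow vector with $\nu_i\in[\nu_{i,0},(1+h)^2\nu_{i,0}]$ for all $i$ lies in $\mathcal M$. Take $L_0$ valid in Lemma 3 for all zones, and set

$$n=P+n_0,\qquad L=\max\{L_0,\log(2n/T)\},\qquad S=ne^{-L},$$

with $L=L_0$ if $T=\infty$. The integer constant $n_0\ge2$ is chosen so that $L\le n$ for all $P\ge1$ and $T\ge T_0$. Note that $S\le T/2$ and $L\le C\ell$.

Put $\nu_{i,j}=\nu_{i,0}(1+hj/n)$. For each $i$, fix three affinely independent points $(x_i^l,u_i^l)\in\mathcal X_i\times\mathcal U$, $l=1,2,3$. For $1\le j\le n$, let $\xi_{ijl}$ be the initial state with

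$$\nu_i=\nu_{i,j},\qquad x_i=x_i^l,\qquad u_T=u_i^l,$$

in which every other zone $i'$ has NTU $\nu_{i',0}$ and a fixed admissible temperature.

*Step 2: Eliminate the model.* There are $3n_zn>N_P+1$ such states. Hence there are real numbers $\sigma_{ijl}$ with

$$\sum|\sigma_{ijl}|=1,\qquad\sum\sigma_{ijl}=0,\qquad\sum\sigma_{ijl}\,\psi(\xi_{ijl})=0.$$

Fix a zone $i$ with $\sum_{j,l}|\sigma_{ijl}|\ge1/n_z$. For a given input, the model output is affine in $z(0)$, so its $\sigma$-weighted sum vanishes. For every input that is admissible from all these states, the true temperatures therefore satisfy

$$\Big|\sum_{i',j,l}\sigma_{i'jl}\;x_i(t;\xi_{i'jl})\Big|\le\varepsilon,\qquad t\le T. \tag{19}$$

Keep $u_T$ and the flows and disturbances of the other zones constant. Apply $\tilde u_{\mu,i}=-\dot\eta/\eta$, where $\eta$ is continuous and piecewise linear, with $\eta(0)=1$ and values in $[1,1+h]$. Then $\nu_i(t)=\eta(t)\nu_i(0)$, which is admissible from all the chosen states. The solution of (1) depends continuously on $\eta$ in $L^1$ on bounded intervals. Thus (19) also holds for every piecewise constant $\eta$ with values in $[1,1+h]$.

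*Step 3: Compare experiments.* Drop the index $i$ from the parameters, and fix distinct $w',w''\in\mathcal W_i$. In the reference experiment, hold $(\eta,w')$ constant for a time $t\le S$. In experiment $k\in\{1,2,3\}$, precede this by a phase of length $\tau=T_0/2$ in which $(\eta_k,w_k)$ is held, where

$$(\eta_1,w_1)=(1,w'),\qquad(\eta_2,w_2)=(1,w''),\qquad(\eta_3,w_3)=(1+h,w').$$

All experiments end by time $T$. Starting from $(x,\nu,u_T)$, the preliminary phase changes the zone temperature by

$$\delta_k=\frac{1-e^{-\tau\lambda(\eta_k\nu)}}{\lambda(\eta_k\nu)}\Big(w_k-\alpha x+\beta g(\eta_k\nu)(u_T-x)\Big).$$

The final temperatures of experiment $k$ and of the reference experiment differ by $\delta_ke^{-t\lambda(\eta\nu)}$. Subtracting the two instances of (19) yields

$$\Big|\sum_{j=0}^nd_j^{(k)}e^{-t\lambda(\eta\nu_{i,j})}\Big|\le2\varepsilon,\qquad0\le t\le S,\quad1\le\eta\le1+h. \tag{20}$$

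Here $d_j^{(k)}=\sum_l\sigma_{ijl}\,\delta_k(\xi_{ijl})$ for $j\ge1$, and $d_0^{(k)}$ collects the states with $i'\ne i$. None of these coefficients depends on $t$ or $\eta$.

*Step 4: Show that some $d^{(k)}$ is large.* Let $j\ge1$ and $\nu=\nu_{i,j}$. The map from $(\sigma_{ijl})_l$ to $(d_j^{(k)})_k$ is the product of a positive diagonal matrix, the matrix

$$\begin{bmatrix}w'&-\alpha&\beta g(\nu)\\w''&-\alpha&\beta g(\nu)\\w'&-\alpha&\beta g((1+h)\nu)\end{bmatrix},$$

and the matrix with columns $(1,x_i^l,u_i^l-x_i^l)^\top$. The last factor is invertible by affine independence. The determinant of the middle factor has modulus

$$\alpha\beta\,|w'-w''|\,\big(g(\nu)-g((1+h)\nu)\big)>0,$$

because $g$ is strictly decreasing on the real line. All factors are continuous in $\nu\in[\nu_{i,0},(1+h)\nu_{i,0}]$, so the inverse of the product is bounded independently of $j$ and $n$. Summing over $j$ shows that $\|d^{(k)}\|_1\ge1/C$ for some $k$.

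Lemma 3 and (20) now give $\varepsilon\ge C^{-1}(CL)^{-P-n_0}$. Since $L\le C\ell$ and $L^{n_0}\le(P+n_0)^{n_0}\le C^P$, we conclude that $\varepsilon\ge(C_1/\ell)^P$. ∎

### C. Proof of Proposition 2

*Step 1: Upper bound.* Let $0<R<R^\star$ with $R\ne\bar\nu$. On $|y|\le R$, $\operatorname{Re}\lambda$ has a positive minimum. By (14), $Y$ is bounded on $|s|\le R/\bar\nu$, uniformly over times and admissible trajectories. Hence $|Y_k|\le C(\bar\nu/R)^k$.

If $R>\bar\nu$, bound the error by $\sum_{k\ge P}|Y_k|$. If $R<\bar\nu$, bound it by $D+\sum_{k<P}|Y_k|$. In both cases $e_P\le C(\bar\nu/R)^P$. Letting $R\uparrow R^\star$ gives $\limsup e_P^{1/P}\le\bar\nu/R^\star$.

*Step 2: Isolate one root.* Let $R>R^\star$. We claim that there is a $\sigma$ with $\operatorname{Re}\sigma>0$ for which $\sigma+\lambda(y)$ has a unique zero $y_*$ of least modulus, and that this zero is simple with $0<|y_*|<R$.

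By the open mapping theorem,

$$U=\{\operatorname{Re}\sigma>0\}\cap\{-\lambda(y):|y|<R\}$$

is open and nonempty. Choose $\sigma_0\in U$ outside the countable set of critical values of $-\lambda$. Then choose $R'>R$ such that $\sigma_0+\lambda$ has no zero on $|y|=R'$. For $\sigma$ in a small disc in $U$ around $\sigma_0$, the zeros in $|y|<R'$ are simple and are given by finitely many nonconstant analytic functions $y_j(\sigma)$. They are nonzero because $\lambda(0)>0$.

If a ratio $y_j/y_k$ were a constant $a$, then $\lambda(ay)=\lambda(y)$ would hold on an open set, and hence everywhere. Since $\lambda'(0)=-\beta/2\ne0$, this forces $a=1$, so $j=k$. For $j\ne k$, the set where $|y_j|=|y_k|$ is therefore closed and nowhere dense. Any $\sigma$ outside these finitely many sets proves the claim.

*Step 3: Lower bound.* Hold $\nu=\bar\nu$, and compare the trajectories that start at the two endpoints of $\mathcal X$ under the same inputs. By Lemma 1,

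$$\Big|e^{-t\lambda(\bar\nu)}-\sum_{k<P}[s^k]e^{-t\lambda(s\bar\nu)}\Big|\le Ce_P,\qquad t\ge0.$$

Multiply by $e^{-\sigma t}$ and integrate over $t\ge0$. The integral of $e^{-t(\sigma+\lambda(s\bar\nu))}$ converges uniformly for $s$ near zero, so integration commutes with coefficient extraction. With $f(s)=1/(\sigma+\lambda(s\bar\nu))$ and $r_P=f(1)-\sum_{k<P}f_k$, we obtain $|r_P|\le Ce_P$. Moreover,

$$\sum_{P\ge1}r_Ps^{P-1}=\frac{f(1)-f(s)}{1-s}.$$

This meromorphic function is regular at $s=1$. Its unique pole of least modulus is the simple pole $y_*/\bar\nu$. Subtracting the principal part shows that $|r_P|^{1/P}\to\bar\nu/|y_*|>\bar\nu/R$. Letting $R\downarrow R^\star$ gives $\liminf e_P^{1/P}\ge\bar\nu/R^\star$. ∎
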